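\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}_\ell}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp smoothness and adjoint gradient errors for strongly regular\\ lower-level problems without strict complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
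\maketitle

\begin{abstract}
Gradient methods for bilevel optimization rely on two facts: the upper-level objective is smooth after eliminating the lower level, and an accurate lower-level solution yields an accurate adjoint gradient. Both fail pointwise when the lower-level active set changes, which can happen exponentially often along a segment.

We determine how much of these two facts survives uniformly in the numbers of variables and constraints. The lower-level constraints may be nonlinear and nonconvex. We assume bounded Lipschitz derivatives, a continuous solution map, and uniform versions of linear independence and strong second-order sufficiency, but not strict complementarity. Let $\kappa$ bound the condition number of the dual Hessian of the nearly degenerate constraints, and let
\[
\theta_*=\tfrac{2}{\pi}\arctan\kappa^{-1/2}.
\]
Along every segment, the solution and the objective have $1+\theta$ derivatives in $L^2$ for all $\theta<\theta_*$. A lower-level error $\eta$ causes a root-mean-square error $O(\eta^{\theta/(1+\theta)})$ in the computed derivative along the segment, even if the active set is misidentified. Both estimates are dimension-free, and neither holds uniformly for any $\theta>\theta_*$, already for bound-constrained quadratic lower levels. As an application, for unconstrained upper levels, we obtain rates to Goldstein stationarity for randomly perturbed inexact adjoint gradient methods.
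\end{abstract}

\section{Introduction}

Bilevel models describe decisions that must anticipate the optimal response of a second decision maker. In many of them, the response is restricted by inequalities, such as capacities in a network or bounds on the loss of earlier tasks in continual learning. We consider the problem
\begin{equation}\tag{BLP}
\min_{x\in\R^n,\;y\in\R^m}\ f_u(x,y)\qquad\text{s.t.}\quad x\in X,\quad y\in\argmin_{y\in Y(x)}f_\ell(x,y),
\end{equation}
where the upper-level (UL) set $X$ is closed and convex, and the lower-level (LL) set $Y(x)$ is given by smooth equalities and inequalities. When the LL solution $y(x)$ is unique, the task is to minimize the true objective function
\[
f(x)=f_u(x,y(x)).
\]

Giovannelli, Kent, and Vicente~\cite{GKV} proposed a bilevel stochastic gradient (BSG) method for this task. It differentiates the LL Karush--Kuhn--Tucker (KKT) system at an approximate solution, which gives an approximate adjoint gradient (or hypergradient). Their analysis has two ingredients: $\nabla f$ is Lipschitz continuous, and the error in the adjoint gradient is at most proportional to the error in the LL solution.

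Both ingredients are derived assuming strict complementarity slackness (SCS) at every $x$. This forces the active set to be constant. Indeed, the set where a multiplier is positive and the set where its constraint is slack are then open and partition the connected set $X$. Jiang, He, Hong, and Zhang~\cite{JHHZ} study this rigidity and show that small perturbations of the problem do not remove it. Without SCS, both ingredients fail already for $y(x)=\max\{x,0\}$. In that example, however, the failure is confined to a short interval. We ask what remains true on average when the number of constraints is arbitrarily large.

\subsection{Lower-level sensitivity}

The differentiability of $y(\cdot)$ under SCS is due to Fiacco~\cite{Fiacco}. Under the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC), the KKT system is strongly regular, and its solution is Lipschitz continuous and piecewise smooth~\cite{Robinson,RalphDempe}. The number of pieces along a line can be exponential~\cite{MairalYu}, even for a fixed condition number (Remark~\ref{rem:saw}). Counting pieces therefore gives little information for large problems.

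Nonsmooth implicit differentiation has been justified through conservative Jacobians~\cite{BLPS}. Error bounds at a fixed $x$ are given in~\cite{GPS}, with constants that depend on how far the solution is from the other smooth pieces. We are not aware of an earlier modulus of continuity for the derivative of $y(\cdot)$ that allows changes of active set and is uniform in the number of constraints.

Our approach draws on harmonic analysis. The map $u\mapsto|u|$ is bounded on the Sobolev space $H^s$ for $0\le s<3/2$~\cite{BM,Oswald}, and it increases the seminorm when $1<s<3/2$~\cite{MN}. The idea of gaining regularity until an operator norm exhausts an ellipticity margin comes from the theory of elliptic equations~\cite{Meyers}, where an arctangent exponent also occurs~\cite{PS}.

\subsection{Bilevel stochastic descent with constraints}

For linear LL constraints, Khanduri et al.~\cite{Khanduri} perturb the LL objective and assume that the approximate solution has the correct active set. Kornowski et al.~\cite{Kornowski} reach $(\delta,\varepsilon)$-Goldstein stationarity with $\widetilde O(n\delta^{-1}\varepsilon^{-3})$ gradient calls by estimating values of $f$. They remove the factor $n$, at the rate $\widetilde O(\delta^{-1}\varepsilon^{-4})$, given access to the optimal multipliers. A stochastic penalty variant appears in~\cite{PhanWang}. None of these results bounds the error of the adjoint formula itself when a nonlinear LL problem is solved inexactly and the active set is wrong.

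\subsection{Contributions of the paper}

All positive results assume a continuous LL solution, bounded Lipschitz derivatives, and uniform LICQ and SSOSC (Assumptions~\ref{ass:smooth} and~\ref{ass:reg}). Let $\kappa$ bound the condition number of the dual Hessian of the nearly degenerate constraints, and set
\begin{equation}\label{eq:theta}
\theta_*=\frac{2}{\pi}\arctan\frac{1}{\sqrt\kappa}\in\Big(0,\frac12\Big],
\qquad\text{so that}\qquad
\sin\pi\theta_*=\frac{2\sqrt\kappa}{1+\kappa}.
\end{equation}

The first main contribution is a sensitivity theory without SCS. For every $\theta<\theta_*$, the LL solution, its multipliers, and $f$ belong to $H^{1+\theta}$ along every segment, with dimension-free bounds (Theorem~\ref{th:smooth}). Errors of size $\eta$ change the computed derivative along the segment by $O(\eta^{\theta/(1+\theta)})$ in root mean square (Theorem~\ref{th:sens}). The key is a sharp inequality for the angle between two complementary functions (Proposition~\ref{prop:angle}).

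The second main contribution is that the threshold $\theta_*$ is exact for both statements (Theorem~\ref{th:sharp}). The examples have one UL variable, a linear UL function, and a strongly convex quadratic LL problem over the nonnegative orthant.

As an application, for $X=\R^n$ and $f$ bounded below, we prove a rate to Goldstein stationarity for the BSG method evaluated at randomly perturbed points. With momentum, $O(\delta^{-1}\varepsilon^{-3})$ inexact adjoint gradients suffice. The dimension $n$ then enters only through the tolerance, and $m$ and the number of constraints do not enter.

\subsection{Organization of this paper}

Section~\ref{sec:method} describes the adjoint gradient and the method. Section~\ref{sec:sens} contains the assumptions and the smoothness and sensitivity theorems. The convergence rates are in Section~\ref{sec:rate}, and the worst-case examples are in Section~\ref{sec:sharp}. Section~\ref{sec:end} concludes, and the angle inequality is proved in the appendix. Unlabeled norms are Euclidean or spectral.

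\section{The bilevel stochastic gradient method}\label{sec:method}

\subsection{The constrained lower-level case}

Let $Y(x)=\{y: c_I(x,y)\le0,\ c_E(x,y)=0\}$, with finite index sets $I$ and $E$, and let $\cL=f_\ell+z^\top c$ be the Lagrangian. We write $v=(y,z)$ and denote the slack at the solution by $w(x)=-c_I(x,y(x))$. The KKT conditions at $(x,v(x))$ are
\begin{equation}\label{eq:kkt}
\nabla_y\cL=0,\qquad c_E=0,\qquad 0\le z_I\perp w\ge0.
\end{equation}

A \emph{pattern} is a diagonal matrix $D$ with entries $D_i\in[0,1]$, $i\in I$. It treats constraint $i$ as active if $D_i=1$ and as inactive if $D_i=0$. Define
\[
G_D(x,v)=\big(\nabla_y\cL,\ c_E,\ Dc_I-(\Id-D)z_I\big).
\]
Let $A$ and $B$ be the Jacobians of $G_D$ with respect to $x$ and $v$. The adjoint gradient for the pattern $D$ is
\begin{equation}\label{eq:adjoint}
g(x,D)=\nabla_xf_u-A^\top B^{-\top}\nabla_vf_u,
\end{equation}
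where $\nabla_vf_u=(\nabla_yf_u,0)$ and all terms are evaluated at $(x,v(x))$. We measure the mismatch between a pattern and the solution by
\[
\Lambda(x,D)=\|Dw(x)\|+\|(\Id-D)z_I(x)\|.
\]
Under SCS, only the true active set has $\Lambda=0$, and for it \eqref{eq:adjoint} is the classical formula for $\nabla f$.

\subsection{Computing the BSG direction inexactly}\label{sec:inexact}

Let $\tilde v$ approximate $v(x)$. At $(x,\tilde v)$, one samples $\nabla f_u$, $c_I$, and the Jacobian of $(\nabla_y\cL,c)$. Let $\tilde z_i$ and $\tilde w_i$ be the positive parts of the estimated multiplier and slack, and set
\begin{equation}\label{eq:pattern}
D_i=\frac{\tilde z_i}{\tilde z_i+\tilde w_i}\qquad(\text{with }0/0=0).
\end{equation}
The direction $d$ is minus the right-hand side of~\eqref{eq:adjoint}, formed from the sampled data and an approximate solution of the adjoint equation $B^\top\lambda=\nabla_vf_u$.

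When the estimates have the correct signs and $\tilde z_i+\tilde w_i>0$, this is the formula of~\cite{GKV}: the linearization of $z_ic_i=0$ has only been divided by $\tilde z_i+\tilde w_i$. The \emph{total error} $\tau$ of $d$ is the sum of $\|\tilde v-v(x)\|$, the norms of the sampling errors, and the norm of the residual in the sampled adjoint equation.

\subsection{The BSG method}

For $X=\R^n$ and $\delta\in(0,1]$, let $r=\delta/\sqrt n$. A \emph{perturbed direction at $p$} is a direction $d$ computed at $p+ru$, where $u$ is uniform on $[-\frac12,\frac12]^n$ and independent of the past.

\medskip
\noindent\textbf{Algorithm 1 (perturbed BSG method).} Given $x_0$ and stepsizes $\alpha_k>0$, repeat for $k=0,1,\dots$
\begin{quote}
\textbf{Step 1.} Compute a perturbed direction $d_k$ at $p_k=x_k$.\\
\textbf{Step 2.} Set $x_{k+1}=x_k+\alpha_kd_k$.
\end{quote}

\section{Assumptions, smoothness, and sensitivity}\label{sec:sens}

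\subsection{General assumptions}

Fix $C_0\ge1$ and $\kappa\ge1$.

\begin{assumption}[Smoothness and boundedness]\label{ass:smooth}
The map $v(\cdot)$ is continuous on $X$ and satisfies~\eqref{eq:kkt}. On the set of points $(x,v)$ within distance $1$ of its graph, $\nabla f_u$ and the Jacobian of $(\nabla_y\cL,c)$ are bounded by $C_0$ and Lipschitz continuous with constant $C_0$.
\end{assumption}

\begin{assumption}[Uniform strong regularity]\label{ass:reg}
For each $x\in X$, there is a partition $I\cup E=\cA\cup\cB\cup\cN$ with the following properties. One has $E\subseteq\cA$, $z_i(x)\ge1/C_0$ on $\cA\cap I$, and $w_i(x)\ge1/C_0$ on $\cN$. At $(x,v(x))$, the matrices
\[
\cK=\begin{pmatrix}\nabla^2_{yy}\cL&\nabla_yc_\cA\\ \nabla_yc_\cA^\top&0\end{pmatrix},\qquad
J=\begin{pmatrix}\nabla_yc_\cB\\0\end{pmatrix},\qquad
M=J^\top\cK^{-1}J
\]
satisfy $\|\cK^{-1}\|\le C_0$ and $\mu\Id\preceq M\preceq\kappa\mu\Id$ for some $\mu\ge1/C_0$.
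\end{assumption}

\begin{remark}
The matrix $M$ is the dual Hessian of the nearly degenerate constraints $\cB$. If the columns of $Z$ form a basis of the null space of $\nabla_yc_\cA^\top$, then
\[
M=\nabla_yc_\cB^\top Z\,(Z^\top\nabla^2_{yy}\cL\,Z)^{-1}Z^\top\nabla_yc_\cB.
\]
For the partition into strongly active, degenerate, and inactive constraints, LICQ and SSOSC make $\cK$ nonsingular and $M$ positive definite. The same partition works on a neighborhood. Hence, for compact $X$, Assumption~\ref{ass:smooth}, LICQ, and SSOSC imply Assumption~\ref{ass:reg} for some constants. Neither SCS nor convexity is required.
\end{remark}

In Sections~\ref{sec:sens} and~\ref{sec:rate}, $C$ denotes a constant that may change from line to line. It depends only on $C_0$, $\kappa$, the exponent $\theta$, and, where relevant, a bound $C_d$ on the computed directions. The same applies to the small positive constants $\Lambda_0$, $r_0$, and $\tau_0$. None of them depends on $n$, $m$, $|I|$, or $|E|$.

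\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{ass:smooth}--\ref{ass:reg}, one has $\|B^{-1}\|\le C$ whenever $\Lambda(x,D)\le\Lambda_0$. Moreover, $v$, $w$, and $f$ are Lipschitz continuous on $X$ with constant $C$.
\end{lemma}

\begin{proof}
If $\Lambda(x,D)\le\Lambda_0$, then $1-D_i\le C_0\Lambda_0$ on $\cA\cap I$ and $D_i\le C_0\Lambda_0$ on $\cN$. For small $\Lambda_0$, it therefore suffices to bound $B^{-1}$ when these entries are exactly $1$ and $0$.

Eliminating $z_\cN$ and $(y,z_\cA)$ leaves the Schur complement $-(D_\cB M+\Id-D_\cB)$. With $T=(\Id-M)(\Id+M)^{-1}$, we have
\[
D_\cB M+\Id-D_\cB=\tfrac12\big(\Id+(\Id-2D_\cB)T\big)(\Id+M).
\]
Since $\|\Id-2D_\cB\|\le1$ and $\|T\|\le1-1/C$, its inverse is bounded by $C$.

Now fix $x$, let $x'\in X$ be close to $x$, and write $\Delta$ for increments. Complementarity gives $\Delta z_i\Delta w_i\le0$. Thus there is a pattern with $D\Delta w+(\Id-D)\Delta z_I=0$. By continuity, we can take $D_i=1$ if $z_i(x)>0$ and $D_i=0$ if $w_i(x)>0$. Then $\Lambda(x,D)=0$, and $G_D$ vanishes at both solutions. Taylor's theorem gives
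\[
\|\Delta v\|\le C\big(\|\Delta x\|+\|\Delta x\|^2+\|\Delta v\|^2\big).
\]
Hence $\limsup_{x'\to x}\|\Delta v\|/\|\Delta x\|\le C$ at every $x$. Since $X$ is convex, the Lipschitz bounds follow.
\end{proof}

\subsection{Smoothness of the true objective function}

For $0<\theta<1$ and a vector-valued function $h$ on $(0,1)$, let
\[
\|h\|_{H^\theta}^2=\int_0^1\|h(t)\|^2\,dt+\int_0^1\!\!\int_0^1\frac{\|h(t)-h(t')\|^2}{|t-t'|^{1+2\theta}}\,dt\,dt'.
\]
We use three standard facts for $\theta<1/2$ (see, e.g.,~\cite[Chapter 1]{Grisvard}).
\begin{enumerate}
\item Step functions form a dense subspace of $H^\theta$.
\item If $h$ is extended by zero, then $\|h\|_{H^\theta}^2$ is equivalent to $\int_\R(1+|\omega|^{2\theta})\|\hat h(\omega)\|^2d\omega$.
\item Multiplication by a matrix function with supremum norm and Lipschitz constant at most $L$ has norm at most $CL$ on $H^\theta$.
\end{enumerate}
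The constants do not depend on the number of components. The first two facts apply componentwise, and the third follows directly from the definition.

Let $\mathcal P$ be the space of continuous piecewise linear functions on $\R$ that have finitely many pieces and are constant near $+\infty$ and near $-\infty$. On $\mathcal P$, define the inner product of order $1+\theta$ and its seminorm by
\[
\langle z,w\rangle_\theta=\frac1{2\pi}\int_\R|\omega|^{2\theta}\,\widehat{z'}(\omega)\,\overline{\widehat{w'}(\omega)}\,d\omega,
\qquad [z]_\theta=\langle z,z\rangle_\theta^{1/2}.
\]
For vector-valued functions, we sum over the components. Complementary functions are orthogonal when $\theta=0$. The next result says how much of this orthogonality remains at higher order.

\begin{proposition}[Angle between complementary functions]\label{prop:angle}
Let $0<\theta<1/2$. If $z,w\in\mathcal P$ are nonnegative and $zw\equiv0$, then
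\[
\langle z,w\rangle_\theta\le\sin(\pi\theta)\,[z]_\theta\,[w]_\theta.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

By the Cauchy--Schwarz inequality, the same bound holds for vectors of complementary pairs. Thus, complementarity keeps multipliers and slacks at a definite angle. A well-conditioned matrix, on the other hand, cannot turn a vector through a large angle. The threshold $\theta_*$ is where these two angles meet.

Recall that, for symmetric $M\succeq\mu\Id$ with $\mu>0$, the problem $0\le z\perp Mz+q\ge0$ has a unique solution $z=\mathcal S_M(q)$. The map $\mathcal S_M$ is piecewise linear, with finitely many pieces, and has Lipschitz constant at most $1/\mu$~\cite{CPS}.

\begin{lemma}\label{lem:lcp}
Let $0<\theta<\theta_*$, and let $M$ be symmetric with $\mu\Id\preceq M\preceq\kappa\mu\Id$ and $\mu\ge1/C_0$. If $q$ is absolutely continuous on $[0,1]$ with $q'\in H^\theta$, then $z(t)=\mathcal S_M(q(t))$ satisfies $\|z'\|_{H^\theta}\le C\|q'\|_{H^\theta}$.
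\end{lemma}

\begin{proof}
First let $q'$ be a step function, and extend $q$ by constants. The components of $q$, $z$, and $w=Mz+q$ then lie in $\mathcal P$.

We apply $(M-\mu\Id)(\kappa\mu\Id-M)\succeq0$ at each frequency, as in the Kantorovich inequality, to obtain
\[
(1+\kappa)\mu\,\langle Mz,z\rangle_\theta\ge[Mz]_\theta^2+\kappa\mu^2[z]_\theta^2\ge2\sqrt\kappa\,\mu\,[Mz]_\theta[z]_\theta.
\]
By~\eqref{eq:theta} and Proposition~\ref{prop:angle},
\[
\sin(\pi\theta_*)[Mz]_\theta[z]_\theta\le\langle w,z\rangle_\theta-\langle q,z\rangle_\theta
\le\sin(\pi\theta)\big([Mz]_\theta+[q]_\theta\big)[z]_\theta+[q]_\theta[z]_\theta.
\]
All terms are finite, so
\[
\mu[z]_\theta\le[Mz]_\theta\le\frac{2\,[q]_\theta}{\sin\pi\theta_*-\sin\pi\theta}.
\]
Together with $\|z'(t)\|\le\|q'(t)\|/\mu$, this proves the claim for step functions.

In general, approximate $q'$ in $H^\theta$ by step functions, keeping $q(0)$ fixed. The solutions converge uniformly, and their derivatives are bounded in $H^\theta$. The bound passes to the limit by weak lower semicontinuity.
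\end{proof}

\begin{theorem}[Smoothness of $f$]\label{th:smooth}
Let Assumptions~\ref{ass:smooth}--\ref{ass:reg} hold and let $0<\theta<\theta_*$. Let $x$ and $x+e$ belong to $X$, with $\|e\|\le1$, and regard $v$, $w$, and $f$ as functions of $t\in[0,1]$ along $x+te$. Then
\[
\|v'\|_{H^\theta}+\|w'\|_{H^\theta}+\|f'\|_{H^\theta}\le C\|e\|.
\]
\end{theorem}

\begin{proof}
Extension by zero is bounded, so we may split the segment into a bounded number of pieces and assume $\|e\|\le r_0$. Use the partition of Assumption~\ref{ass:reg} at $t=0$ along the whole segment. For small $r_0$, Lemma~\ref{lem:basic} shows that $c_\cA=0$, $z_\cN=0$, and $\|\cK(t)^{-1}\|\le2C_0$ for all $t$.

Let $P(t)$ be the Jacobian of $(\nabla_y\cL,c_\cA)$ with respect to $x$. Differentiating $\nabla_y\cL=0$ and $c_\cA=0$ gives, almost everywhere,
\begin{equation}\label{eq:reduce}
(y',z_\cA')=-\cK(t)^{-1}\big(J(t)z_\cB'+P(t)e\big),\qquad w_\cB'=M(t)z_\cB'+\psi(t),
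\end{equation}
where $\psi=J^\top\cK^{-1}Pe-\nabla_xc_\cB^\top e$. All matrices here are bounded by $C$ and have Lipschitz constant at most $C\|e\|$ in $t$. In particular, $\|\psi\|_{H^\theta}\le C\|e\|$.

For an absolutely continuous function $\zeta:[0,1]\to\R^{\cB}$, define
\[
q_\zeta(t)=w_\cB(0)-M(0)z_\cB(0)+\int_0^t\big(\psi+(M-M(0))\zeta'\big),\qquad
\Phi(\zeta)(t)=\mathcal S_{M(0)}(q_\zeta(t)).
\]
By~\eqref{eq:kkt} and~\eqref{eq:reduce}, $\Phi(z_\cB)=z_\cB$. Integration by parts and Lemma~\ref{lem:lcp} give, respectively,
\[
\|\Phi(\zeta)-z_\cB\|_\infty\le C\|e\|\,\|\zeta-z_\cB\|_\infty,\qquad
\|\Phi(\zeta)'\|_{H^\theta}\le C\|e\|\big(1+\|\zeta'\|_{H^\theta}\big).
\]
Choose $r_0$ with $Cr_0\le1/2$. The iterates of $\Phi$ starting from $0$ then converge uniformly to $z_\cB$, and their derivatives have $H^\theta$ norm at most $2C\|e\|$. Hence $z_\cB'$ satisfies the same bound.

The bound for $v'$ follows from~\eqref{eq:reduce}. Finally, $w'$ and $f'$ are obtained from $(e,y')$ by multiplication with bounded Lipschitz matrices.
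\end{proof}

\subsection{Sensitivity of the approximate BSG direction}

We can now bound the error of the direction of Subsection~\ref{sec:inexact}. The errors in the computation may depend on the point in an arbitrary way.

\begin{theorem}[Sensitivity of the BSG direction]\label{th:sens}
In the setting of Theorem~\ref{th:smooth}, let $t$ be uniform on $[0,1]$. Let $d$ be a direction computed at $x+te$, with $\|d\|\le C_d$ and total error $\tau$. If $\E[\tau^2]\le\eta^2$ and $0<\eta\le\|e\|$, then
\begin{equation}\label{eq:sens}
\Big(\E\,\big|d^\top e+f'(t)\big|^2\Big)^{1/2}\le C\|e\|\,\Big(\frac{\eta}{\|e\|}\Big)^{\theta/(1+\theta)}.
\end{equation}
\end{theorem}

\begin{proof}
Extend $U=(z_I,w)$ by constants outside $[0,1]$. For $\ell\in(0,1]$, let
\[
R_\ell(t)=\frac1\ell\int_{-\ell}^{\ell}\|U'(t+h)-U'(t)\|\,dh.
\]
We will show that, for almost every $t$,
\begin{equation}\label{eq:pointwise}
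|d^\top e+f'(t)|\le C\big(\tau/\ell+R_\ell(t)\big),\qquad\text{and that}\qquad\|R_\ell\|_{L^2}\le C\ell^\theta\|e\|.
\end{equation}
The choice $\ell=(\eta/\|e\|)^{1/(1+\theta)}$ then gives~\eqref{eq:sens}.

The second inequality follows from Minkowski's inequality, since Theorem~\ref{th:smooth} and Plancherel's theorem give $\|U'(\cdot+h)-U'\|_{L^2(\R)}\le C|h|^\theta\|e\|$. The first is immediate if $\tau>\tau_0$, because its left-hand side is bounded. So let $\tau\le\tau_0$.

The pattern~\eqref{eq:pattern} satisfies
\[
D_i\tilde w_i=(1-D_i)\tilde z_i\le\min\{\tilde z_i,\tilde w_i\}\le|\tilde z_i-z_i|+|\tilde w_i-w_i|,
\]
since $\min\{z_i,w_i\}=0$. Thus $\Lambda=\Lambda(x+te,D)\le C\tau$. For small $\tau_0$, Lemma~\ref{lem:basic} bounds the inverses of $B$ and of its sampled version. Therefore,
\begin{equation}\label{eq:dg}
\|d+g(x+te,D)\|\le C\tau.
\end{equation}

Next, hold $D$ fixed and differentiate $G_D$ along the solution path. This gives $Ae+Bv'=(0,0,-Dw'-(\Id-D)z_I')$. Since $f'=\nabla_xf_u^\top e+\nabla_vf_u^\top v'$, we obtain
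\begin{equation}\label{eq:gf}
|f'(t)-g(x+te,D)^\top e|\le C\big(\|Dw'(t)\|+\|(\Id-D)z_I'(t)\|\big).
\end{equation}

It remains to use that a nonnegative function cannot be both small and steep unless its slope soon changes. For each component $U_i$,
\[
0\le U_i(t\pm\ell)=U_i(t)\pm\ell U_i'(t)\pm\int_0^\ell\big(U_i'(t\pm h)-U_i'(t)\big)\,dh,
\]
and so
\[
|U_i'(t)|\le\frac{U_i(t)}\ell+\frac1\ell\int_{-\ell}^\ell|U_i'(t+h)-U_i'(t)|\,dh.
\]
Multiplying by $D_i$ or $1-D_i$ and taking norms gives $\|Dw'\|+\|(\Id-D)z_I'\|\le\Lambda/\ell+2R_\ell(t)$. Together with~\eqref{eq:dg} and~\eqref{eq:gf}, this proves~\eqref{eq:pointwise}.
\end{proof}

\section{Convergence rate of the BSG method}\label{sec:rate}

The Goldstein subdifferential $\partial_\delta f(x)$ is the convex hull of the Clarke subgradients of $f$ at the points within distance $\delta$ of $x$. We write $\chi_\delta(x)=\dist(0,\partial_\delta f(x))$. Fix $\delta,\varepsilon\in(0,1]$ and $\theta\in(0,\theta_*)$, and recall that $r=\delta/\sqrt n$.

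\begin{assumption}[Accuracy of the directions]\label{ass:acc}
One has $X=\R^n$ and $f(x_0)-\inf f\le C_0$. The perturbed directions satisfy $\|d_k\|\le C_d$, and their total errors satisfy $\E[\tau_k^2]\le\eta^2$, where
\[
\eta=r\,(\varepsilon/\sqrt n)^{1+1/\theta}.
\]
\end{assumption}

With $\theta=\theta_*/2$, this asks for $O(\sqrt\kappa\log(2n/(\delta\varepsilon)))$ correct digits, regardless of the number of constraints.

As usual in randomized smoothing (see, e.g.,~\cite{LZJ}), let $F(x)=\E f(x+ru)$. Then $\nabla F(x)=\E\nabla f(x+ru)\in\partial_{\delta/2}f(x)$ and $F(x_0)-\inf F\le C$. The symmetric difference of the cubes of side $r$ centered at $x$ and $x'$ has volume at most $2r^{n-1}\|x-x'\|_1$. Hence $\nabla F$ has Lipschitz constant at most $Cn/\delta$.

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{ass:smooth}, \ref{ass:reg}, and~\ref{ass:acc}, a perturbed direction at $p_k$ has the form
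\[
d_k=-\nabla F(p_k)+\zeta_k+b_k,
\]
where $\|\zeta_k\|\le C$, $\zeta_k$ has zero mean given $p_k$ and the past, and $\E\|b_k\|^2\le C\varepsilon^2$.
\end{lemma}

\begin{proof}
Take $\zeta_k=\nabla F(p_k)-\nabla f(p_k+ru)$ and $b_k=d_k+\nabla f(p_k+ru)$. Fix a coordinate $j$. Given $p_k$ and the other coordinates of $u$, the point $p_k+ru$ is uniform on a segment of length $r$ parallel to the $j$th axis. By~\eqref{eq:pointwise},
\[
r^2\,\E[(b_k)_j^2]\le C(\eta^2/\ell^2+\ell^{2\theta}r^2).
\]
For $\ell=(\eta/r)^{1/(1+\theta)}$, this reads $\E[(b_k)_j^2]\le C\varepsilon^2/n$. Now sum over $j$.
\end{proof}

\subsection{Rate in the nonconvex case}

\begin{theorem}\label{th:sgd}
Under Assumptions~\ref{ass:smooth}, \ref{ass:reg}, and~\ref{ass:acc}, Algorithm~1 with deterministic stepsizes satisfies
\[
\frac1{A_K}\sum_{k<K}\alpha_k\,\E[\chi_\delta(x_k)^2]\le\frac C{A_K}\Big(1+\frac n\delta\sum_{k<K}\alpha_k^2\Big)+C\varepsilon^2,
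\qquad A_K=\sum_{k<K}\alpha_k.
\]
For $\alpha_k=\delta\varepsilon^2/n$ and $K\ge n\delta^{-1}\varepsilon^{-4}$, the right-hand side is at most $C\varepsilon^2$.
\end{theorem}

\begin{proof}
The smoothness of $F$, Lemma~\ref{lem:bias}, and Young's inequality give
\[
\E F(x_{k+1})\le\E F(x_k)-\tfrac12\alpha_k\E\|\nabla F(x_k)\|^2+C\alpha_k\varepsilon^2+C\alpha_k^2n/\delta.
\]
Sum over $k$ and use $\chi_\delta(x_k)\le\|\nabla F(x_k)\|$.
\end{proof}

\subsection{Rate with momentum}

The factor $n$ disappears if Step~2 is replaced by the clipped momentum update of Cutkosky, Mehta, and Orabona~\cite{CMO}, whose analysis we follow. Let $T=\lceil\varepsilon^{-2}\rceil$, $R=\delta/(2T)$, and $\alpha=R/\sqrt T$. Run $\lceil(\delta\varepsilon)^{-1}\rceil$ epochs of $T$ iterations, resetting $h_k$ to $0$ at the start of each epoch. At iteration $k$, draw $t_k$ uniformly from $[0,1]$, compute a perturbed direction $d_k$ at $p_k=x_k+t_kh_k$, and set
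\[
x_{k+1}=x_k+h_k,\qquad h_{k+1}=\Pi_R(h_k+\alpha d_k),
\]
where $\Pi_R$ is the projection onto the ball of radius $R$. Return the initial point $\bar x$ of a uniformly chosen epoch.

\begin{theorem}\label{th:mom}
Under Assumptions~\ref{ass:smooth}, \ref{ass:reg}, and~\ref{ass:acc}, this method uses $O(\delta^{-1}\varepsilon^{-3})$ inexact adjoint gradients and satisfies $\E[\chi_\delta(\bar x)]\le C\varepsilon$.
\end{theorem}

\begin{proof}
All sums are over one epoch. For $\|h\|\le R$, telescoping $\|h_k-h\|^2$ gives
\[
\sum d_k^\top(h-h_k)\le\frac{R^2}{2\alpha}+\frac\alpha2\sum\|d_k\|^2\le CR\sqrt T.
\]
Maximizing over $h$ yields $R\|\sum d_k\|\le\sum d_k^\top h_k+CR\sqrt T$.

Since $t_k$ is uniform, $\E[\nabla F(p_k)^\top h_k]=\E[F(x_{k+1})-F(x_k)]$. Using Lemma~\ref{lem:bias} on both sides, together with $\E\|\sum\zeta_k\|\le C\sqrt T$, we obtain
\[
\E\Big\|\frac1T\sum\nabla F(p_k)\Big\|\le\frac2\delta\sum\E[F(x_k)-F(x_{k+1})]+C\varepsilon.
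\]
Every $p_k$ is within $\delta/2$ of the initial point of the epoch. The average on the left therefore belongs to $\partial_\delta f$ at that point. Averaging over the epochs completes the proof.
\end{proof}

\section{Worst-case quadratic bilevel problems}\label{sec:sharp}

We now show that the exponents of Section~\ref{sec:sens} cannot be improved. The examples have the form
\begin{equation}\label{eq:qp}
\min_{x\in\R}\ a^\top y\qquad\text{s.t.}\quad y\in\argmin_{y\ge0}\ \tfrac12y^\top Qy+(q_1\cos x+q_2\sin x)^\top y,
\end{equation}
where $\kappa^{-1/2}\Id\preceq Q\preceq\kappa^{1/2}\Id$. They satisfy Assumptions~\ref{ass:smooth}--\ref{ass:reg} with $\cB=I$ and $M=Q^{-1}$. The constant $C_0$ depends only on $\kappa$ and on bounds for $\|a\|$, $\|q_1\|$, and $\|q_2\|$.

\begin{theorem}[Sharpness]\label{th:sharp}
Let $\kappa>1$ and $\theta_*<\theta<1/2$. There are a constant $C_1$, depending only on $\kappa$ and $\theta$, and infinitely many integers $N$ with the following property. For every $\nu>0$, some problem~\eqref{eq:qp} with $\|a\|,\|q_1\|,\|q_2\|\le C_1$ satisfies:
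\begin{enumerate}
\item[(i)] $|f(x)-N^{-1-\theta}\cos Nx|\le\nu$ for all $x$;
\item[(ii)] for every $x$, there is $\tilde v$ with $\|\tilde v-v(x)\|\le C_1N^{-1-\theta}$ at which the BSG direction, computed with exact data and an exact adjoint solve, is $d=0$.
\end{enumerate}
Consequently, Theorem~\ref{th:smooth} is false for every exponent larger than $\theta_*$. Likewise, the power in~\eqref{eq:sens} cannot be replaced by any number larger than $\theta_*/(1+\theta_*)$.
\end{theorem}

When $\kappa=1$, the limiting exponents are $1/2$ and $1/3$. Here $f(x)=y(x)=\max\{x,0\}$ already shows sharpness: its derivative jumps, and replacing $y$ by $0$ on $(0,h)$ causes root-mean-square errors of order $h^{3/2}$ in the solution and $h^{1/2}$ in the derivative.

\subsection{From absolute value equations to quadratic programs}

Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. By~\eqref{eq:theta}, $\rho=\cot(\pi/4+\pi\theta_*/2)$. The equivalence between absolute value equations and complementarity problems is classical~\cite{MM}. We need a version that produces a symmetric matrix.

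\begin{lemma}\label{lem:sym}
Let $\mathcal H$ be a Euclidean space or a real $L^2$ space, and let $S$ be a linear operator on $\mathcal H$ with $\|S\|\le\rho$. There are a self-adjoint operator $Q$ on $\mathcal H^2$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$ and a linear map $L:\mathcal H\to\mathcal H^2$ with $\|L\|\le\sqrt2/(1-\rho)$ such that the following holds. Whenever $u=S|u|+b$, the pair $y=(u^+,u^-)$ of positive and negative parts minimizes $\frac12\langle Qy,y\rangle+\langle Lb,y\rangle$ over $y\ge0$.
\end{lemma}

\begin{proof}
Define $T$ on $\mathcal H^2$ by
\[
T(h_1+h_2,\,h_1-h_2)=(S^*h_2+Sh_1,\ S^*h_2-Sh_1).
\]
It is orthogonally equivalent to $(h_1,h_2)\mapsto(S^*h_2,Sh_1)$. Hence it is self-adjoint and $\|T\|\le\rho$. Set $Q=(\Id+T)^{-1}(\Id-T)$ and $Lb=-(\Id+T)^{-1}(b,-b)$. These operators satisfy the stated bounds.

With $z=(u^-,u^+)$, we have $y+z=(|u|,|u|)$ and $y-z=(u,-u)=T(y+z)+(b,-b)$. This rearranges to $z=Qy+Lb$. Since $0\le y\perp z\ge0$, the point $y$ is optimal.
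\end{proof}

\begin{remark}\label{rem:saw}
Apply the lemma to $u_0=x$ and $u_{j+1}=\rho|u_j|-(\rho/2)^{j+1}$ for $j<p$, with $f=u_p$. This gives a problem with $2(p+1)$ constraints. On $[-1,1]$, its true objective has $2^p$ pieces of equal length with alternating slopes $\pm\rho^p$. Thus $\|f'\|_{H^\theta}$ is at least of order $(2^\theta\rho)^p$, which is exponential in the number of constraints when $\rho>2^{-\theta}$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:sharp}}

The construction uses a periodic profile whose absolute value has more energy than is needed to reproduce it, at every harmonic except possibly the first. The surplus drives faster copies of the same profile. Let $s=1+\theta$.

\medskip\noindent\emph{1) The profile.}
Let $\gamma=\theta+1/2\in(1/2,1)$. For $\varphi\in(-\pi,\pi)$, set
\[
\Psi(\varphi)=e^{-i\varphi}(1-e^{i\varphi})^\gamma(1+e^{i\varphi})^{2-\gamma},\qquad V(\varphi)=\sgn(\varphi)\,|\Psi(\varphi)|,
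\]
using principal branches. The argument of $\Psi$ is $-\sgn(\varphi)\gamma\pi/2$. Hence
\[
\Psi=\cos(\gamma\pi/2)\,|V|-i\sin(\gamma\pi/2)\,V.
\]
The function $V$ is odd and extends to a continuous $2\pi$-periodic function.

Let $a_k$ and $b_k$ be the squared moduli of the $k$th Fourier coefficients of $|V|$ and $V$. Since $V(\varphi)\sin\varphi\ge0$, we have $b_1>0$. The coefficients $\hat\Psi(k)$ vanish for $k\le-2$. For $k\ge2$, the $k$th coefficients of the real and imaginary parts of $\Psi$ therefore both have modulus $|\hat\Psi(k)|/2$. It follows that
\[
b_k=\cot^2(\gamma\pi/2)\,a_k\qquad(k\ge2).
\]
Because $\theta>\theta_*$, we have $\cot(\gamma\pi/2)<\rho$. Thus the surplus
\[
p_k=(\rho^2a_k-b_k)/b_1\qquad(k\ge2)
\]
is a fixed positive multiple of $|\hat\Psi(k)|^2$.

Since $\gamma<2-\gamma$, the singularity at $\varphi=0$ dominates, and Darboux's asymptotics for Taylor coefficients give $\hat\Psi(k)\sim2^{2-\gamma}k^{-1-\gamma}/\Gamma(-\gamma)$. As $2s=2\gamma+1$, the series $\sum p_kk^{2s}$ diverges. Fix $k_0$ such that
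\[
\sum_{k=2}^{k_0}p_kk^{2s}\ge2.
\]

\medskip\noindent\emph{2) The amplitudes.}
Define $W_1=1$ and, for $j\ge2$,
\[
W_j=\sum_{k\mid j,\ 2\le k\le k_0}p_kW_{j/k}.
\]
Then $W_j$ is the sum of $p_{k_1}\cdots p_{k_l}$ over all ordered factorizations of $j$ with factors in $\{2,\dots,k_0\}$. There are at most $(l+1)^{k_0}$ distinct products of $l$ such factors. Each is at least $2^l$, and the sum of $W_jj^{2s}$ over them is at least $2^l$. Hence $W_N\ge N^{-2s}$ for infinitely many $N$.

Fix such an $N\ge2$. Replace $W_N$ by $N^{-2s}$, and replace $W_j$ by $0$ for $j>N$. We still have $W_\omega\le\sum_{k\mid\omega,\,k\ge2}p_kW_{\omega/k}$ for every integer $\omega\ge2$. By the definition of $p_k$, this implies
\begin{equation}\label{eq:energy}
\sum_{jk=\omega}W_jb_k\le\rho^2\sum_{jk=\omega}W_ja_k\qquad(\omega\ge2).
\end{equation}

\medskip\noindent\emph{3) The equation.}
Let $\mathcal H$ be the product of $N$ copies of $L^2((-\pi,\pi),d\varphi/2\pi)$, which we call blocks, and set
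\[
u(x)=\big(\sqrt{W_j}\;V(\,\cdot+jx)\big)_{j=1}^N.
\]
For $\omega\ge0$, let $\mathcal H_\omega$ be spanned by $\cos k\varphi$ and $\sin k\varphi$ in block $j$, over all pairs with $jk=\omega$. These subspaces form an orthogonal decomposition of $\mathcal H$. For $\omega\ge1$, the components of $u(x)$ and $|u(x)|$ in $\mathcal H_\omega$ have the forms
\[
e_\omega\cos\omega x+e_\omega'\sin\omega x\qquad\text{and}\qquad\tilde e_\omega\cos\omega x+\tilde e_\omega'\sin\omega x.
\]
Here $e_\omega\perp e_\omega'$, and both have squared norm $2\sum_{jk=\omega}W_jb_k$. Similarly, $\tilde e_\omega\perp\tilde e_\omega'$, and both have squared norm $2\sum_{jk=\omega}W_ja_k$.

For $\omega\ge2$, let $S\tilde e_\omega=e_\omega$ and $S\tilde e_\omega'=e_\omega'$. Let $S$ vanish on the orthogonal complement of all these vectors. By~\eqref{eq:energy}, $S$ is well defined and $\|S\|\le\rho$. Since $V$ has mean zero,
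\[
u(x)=S|u(x)|+e_1\cos x+e_1'\sin x,\qquad\|e_1\|^2=\|e_1'\|^2=2b_1.
\]
By Lemma~\ref{lem:sym}, $y(x)=(u^+(x),u^-(x))$ solves an LL problem of the form~\eqref{eq:qp} on $\mathcal H^2$, with $\|q_1\|$ and $\|q_2\|$ bounded independently of $N$.

Let $a_0\in\mathcal H$ equal $\sin\varphi/\langle\sin,V\rangle$ in block $N$ and zero elsewhere, and take $a=(a_0,-a_0)$. Since $V$ is odd,
\[
\langle a,y(x)\rangle=\langle a_0,u(x)\rangle=N^{-s}\cos Nx.
\]
The part of $y(x)$ in the two copies of block $N$ has norm $N^{-s}\|V\|_{L^2}$.

\medskip\noindent\emph{4) Finite dimension.}
Restrict the LL problem to functions that are constant on each cell of a uniform grid. In the orthonormal basis of normalized indicators, this is a finite problem~\eqref{eq:qp}, with the same bounds on $Q$, $a$, $q_1$, and $q_2$. Let $\bar y(x)$ be its solution. Averaging over the cells defines a projection $\Pi$ that preserves nonnegativity. Strong convexity gives
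\[
\frac{\|\bar y(x)-y(x)\|^2}{2\sqrt\kappa}\le f_\ell(x,\bar y(x))-f_\ell(x,y(x))\le f_\ell(x,\Pi y(x))-f_\ell(x,y(x)).
\]
The curve $y(\cdot)$ has compact image, so the right-hand side tends to zero uniformly in $x$ as the grid is refined. This proves~(i).

For~(ii), take a fine grid. Set the coordinates of $\bar y(x)$ in the two copies of block $N$ to zero, and increase their multipliers by a sufficiently small positive amount. The resulting error is at most $2N^{-s}\|V\|_{L^2}$. By the proof of Lemma~\ref{lem:basic}, $B$ is invertible for every pattern, because $\cB=I$. The pattern~\eqref{eq:pattern} equals $1$ on the modified coordinates, so the corresponding $y$-components of $B^{-1}A$ vanish. Since $a$ is supported on those coordinates, $d=0$.

\medskip\noindent\emph{5) The consequences.}
Consider the segment $[0,1]$. Given $\theta'\in(\theta_*,1)$, choose $\theta\in(\theta_*,\min\{\theta',1/2\})$. The $H^{\theta'}$ norm of $N^{-\theta}\sin Nx$ is at least of order $N^{\theta'-\theta}$. By~(i) and lower semicontinuity as $\nu\to0$, the norms $\|f'\|_{H^{\theta'}}$ are unbounded, although $C_0$ and $\kappa$ are fixed.

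Given $\beta>\theta_*/(1+\theta_*)$, choose $\theta\in(\theta_*,1/2)$ with $\theta/(1+\theta)<\beta$. For large $N$ and small $\nu$, the directions in~(ii) have error $\|f'\|_{L^2(0,1)}\ge N^{-\theta}/2$, while $\eta=C_1N^{-1-\theta}$. This error is not $O(\eta^\beta)$. \qed

\begin{remark}
The constant $\sin\pi\theta$ in Proposition~\ref{prop:angle} is optimal. With a smaller one, the proof of Lemma~\ref{lem:lcp} would apply to some $\kappa$ with $\theta_*<\theta$, contradicting Theorem~\ref{th:sharp}. Applying the proposition to $u^+$ and $u^-$ then shows that $\tan(\pi/4+\pi\theta/2)$ is the best constant in the one-dimensional inequality $[\,|u|\,]_\theta\le C[u]_\theta$ of~\cite{BM,Oswald}.
\end{remark}

\section{Concluding remarks and future work}\label{sec:end}

For uniformly strongly regular LL problems with bounded Lipschitz derivatives, changes of active set leave a dimension-free amount of smoothness beyond Lipschitz continuity. Along segments, its threshold is $1+\frac2\pi\arctan\kappa^{-1/2}$ derivatives in $L^2$. The same number determines how accurately the LL problem must be solved before the adjoint formula is reliable on average. Up to an arbitrarily small change in the exponent, an error $\varepsilon$ along a segment calls for the tolerance $\varepsilon^{1+1/\theta_*}$, where $1/\theta_*\sim\frac\pi2\sqrt\kappa$ for large $\kappa$.

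The lower bound on the tolerance concerns the adjoint formula, and does not apply to methods based on differences of values of $f$. We have not treated the endpoint $\theta=\theta_*$. The rates in Section~\ref{sec:rate} count adjoint gradients rather than samples, and we do not know the best dependence on $n$ in Assumption~\ref{ass:acc}. An analogue of Proposition~\ref{prop:angle} for second-order or semidefinite cones would be a first step toward conic lower levels.

\appendix

\section{Proposition~\ref{prop:angle}}\label{app}

\begin{proof}
Let $s=1+\theta$ and $\sigma=s+1/2$.

We first reduce to compact supports. Let $\chi\in\mathcal P$ be nonnegative, compactly supported, and equal to $1$ near $0$. For large $R$, the function $\chi(\cdot/R)z$ belongs to $\mathcal P$. It differs from $z$ by a dilate $z_0(\cdot/R)$ of a fixed $z_0\in\mathcal P$, whose seminorm is $R^{1/2-s}[z_0]_\theta\to0$. The same holds for $w$. We may therefore assume that both functions have compact support, in which case
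\[
\langle z,w\rangle_\theta=\frac1{2\pi}\int_\R|\omega|^{2s}\,\hat z\,\overline{\hat w}\,d\omega.
\]
Away from the origin, the inverse Fourier transform of $|\omega|^{2s}$ is
\begin{equation}\label{eq:kernel}
k_s|t|^{-2\sigma},\qquad k_s=\frac{\Gamma(2\sigma)\cos\pi\sigma}{\pi}.
\end{equation}
This formula holds for all $s>-1/2$. For $-1/2<s<0$, it holds on all of $\R$ and gives the Riesz kernel. For $s=1+\theta$, we have $\cos\pi\sigma=\sin\pi\theta>0$.

\medskip\noindent\emph{1) A Hardy inequality on an interval.}
On an interval $(a,b)$, let $\varrho(t)=(t-a)(b-t)/(b-a)$. We claim that every $h\in\mathcal P$ supported in $[a,b]$ satisfies
\begin{equation}\label{eq:hardy}
[h]_\theta^2\ge\frac{\Gamma(\sigma)^2}{\pi}\int_a^bh^2\varrho^{-2s}\,dt.
\end{equation}
For orders $s<1$, such inequalities are due to Bogdan and Dyda~\cite{BD} and Loss and Sloane~\cite{LS}. We give a proof for the order needed here.

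The variable $\xi=\log\frac{t-a}{b-t}$ satisfies
\[
dt=\varrho\,d\xi,\qquad|t-t'|=2\sinh\big(|\xi-\xi'|/2\big)\sqrt{\varrho(t)\varrho(t')}.
\]
Fix a real function $\phi\in C_c^\infty(\R)$, let $s$ vary, and put $h_s=\varrho^{s-1/2}\phi(\xi)$. For $-1/2<s<0$, formula~\eqref{eq:kernel} and this change of variables give
\begin{equation}\label{eq:mellin}
\frac1{2\pi}\int|\omega|^{2s}\hat h_s(\omega)\hat h_s(-\omega)\,d\omega=\frac1{2\pi}\int m_s(\omega)|\hat\phi(\omega)|^2\,d\omega,
\end{equation}
where $m_s$ is the Fourier transform of $k_s|2\sinh(\xi/2)|^{-2\sigma}$.

Write $\mathrm B$ for Euler's beta function. The half-line $\xi>0$ contributes $k_s\mathrm B(\sigma+i\omega,1-2\sigma)$ to $m_s(\omega)$. By the reflection formula,
\[
\mathrm B(\sigma+i\omega,1-2\sigma)=\Gamma(1-2\sigma)\,\Gamma(\sigma+i\omega)\Gamma(\sigma-i\omega)\,\frac{\sin\pi(\sigma-i\omega)}{\pi}.
\]
Adding the complex conjugate and using $\Gamma(2\sigma)\Gamma(1-2\sigma)=\pi/\sin2\pi\sigma$, we find
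\[
m_s(\omega)=\frac1\pi\,\Gamma(\sigma+i\omega)\Gamma(\sigma-i\omega)\cosh\pi\omega.
\]

With this expression for $m_s$, both sides of~\eqref{eq:mellin} are analytic on $\operatorname{Re}s>-1/2$. Indeed, $h_s$ is smooth with a fixed compact support, and $m_s$ grows polynomially in $\omega$, locally uniformly in $s$. Hence~\eqref{eq:mellin} also holds at $s=1+\theta$. There, the product formulas for $\Gamma$ and $\cosh$ give
\[
m_s(\omega)=\frac{\Gamma(\sigma)^2}{\pi}\prod_{j\ge0}\frac{1+\omega^2/(j+\frac12)^2}{1+\omega^2/(j+\sigma)^2}\ge\frac{\Gamma(\sigma)^2}{\pi}.
\]
Since $\int\phi^2d\xi=\int h_s^2\varrho^{-2s}dt$, this proves~\eqref{eq:hardy} on $C_c^\infty(a,b)$.

A function $h\in\mathcal P$ supported in $[a,b]$ belongs to $H^s(\R)$, because $s<3/2$. Shrinking its support by a dilation and then mollifying approximates it, in $H^s(\R)$ and uniformly, by functions in $C_c^\infty(a,b)$. Fatou's lemma gives~\eqref{eq:hardy}.

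\medskip\noindent\emph{2) Interaction between intervals.}
The sets $\{z>0\}$ and $\{w>0\}$ consist of finitely many mutually disjoint open intervals. Define $\varrho$ on each of them as above. Let $h_1$ and $h_2$ be the restrictions of $z+w$ to two different intervals, extended by zero. Then
\begin{equation}\label{eq:cross}
\langle h_1,h_2\rangle_\theta=k_s\iint\frac{h_1(t)h_2(t')}{|t-t'|^{2\sigma}}\,dt\,dt'\ge0.
\end{equation}
For separated intervals, this follows from~\eqref{eq:kernel}. If the intervals touch, translate one away from the other and let the translation tend to zero. The left-hand side converges by continuity of translations in $H^s$, and the right-hand side by monotone convergence.

By~\eqref{eq:cross}, $[z]_\theta^2$ is at least the sum of the squared seminorms of the pieces of $z$, and likewise for $w$. Thus~\eqref{eq:hardy} yields
\begin{equation}\label{eq:hardy2}
\frac{\Gamma(\sigma)^2}{\pi}\int_{\{z>0\}}z^2\varrho^{-2s}\le[z]_\theta^2,\qquad
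\frac{\Gamma(\sigma)^2}{\pi}\int_{\{w>0\}}w^2\varrho^{-2s}\le[w]_\theta^2.
\end{equation}

\medskip\noindent\emph{3) A Schur test.}
Let $t$ belong to a component $(a,b)$ of $\{z>0\}$. If $w(t')>0$, then $\varrho(t')$ is at most the distance from $t'$ to the boundary of its own component. It is therefore at most the distance from $t'$ to $(a,b)$. Since $\sigma>1$ and
\[
\int_0^\infty p^{\sigma-1}(p+q)^{-2\sigma}dp=\mathrm B(\sigma,\sigma)\,q^{-\sigma}\qquad(q>0),
\]
we obtain
\[
\int_{\{w>0\}}\frac{\varrho(t')^{\sigma-1}}{|t-t'|^{2\sigma}}\,dt'
\le\mathrm B(\sigma,\sigma)\big((t-a)^{-\sigma}+(b-t)^{-\sigma}\big)
\le\mathrm B(\sigma,\sigma)\,\varrho(t)^{-\sigma}.
\]
The last step uses $1/\varrho(t)=1/(t-a)+1/(b-t)$. The same estimate holds with $z$ and $w$ exchanged.

Now sum~\eqref{eq:cross} over the pieces of $z$ and $w$, and apply the Cauchy--Schwarz inequality with the weight $(\varrho(t')/\varrho(t))^{\sigma-1}$ and its reciprocal. Since $2\sigma-1=2s$, this gives
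\[
\langle z,w\rangle_\theta\le k_s\,\mathrm B(\sigma,\sigma)\Big(\int_{\{z>0\}}z^2\varrho^{-2s}\Big)^{1/2}\Big(\int_{\{w>0\}}w^2\varrho^{-2s}\Big)^{1/2}.
\]
Finally, $k_s\mathrm B(\sigma,\sigma)=\sin(\pi\theta)\,\Gamma(\sigma)^2/\pi$, and~\eqref{eq:hardy2} completes the proof.
\end{proof}

\end{document}
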